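# A Corrected MFI Bound for Sampling Frequent Itemsets

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequent itemsets can be found approximately from a sample whose size is independent of the number of database rows. The VISTA report [2] asked how small the sample can be when the number $M$ of maximal frequent itemsets is known. Its main theorem, the MFI bound, states that $O(\log(mMh)/(\epsilon^2\theta))$ transactions suffice for $m$ items, support $\theta$, tolerance $\epsilon$ and failure probability $1/h$.

We show that no algorithm achieves this bound, even when $M=1$, and we determine its replacement. Let $\Delta$ be the maximum transaction length. For $\epsilon\le 1/2$, the frequent itemsets can be identified within tolerance $\epsilon$ from

$$O\!\left(\frac{\ln(\mu Mh)+k\ln(e\Delta/k)}{\epsilon^2\theta}+\frac{\Delta}{\epsilon\theta}\right)$$

transactions, where $k=\min\{M,\Delta,1/\theta\}$ and $\mu=\min\{m,5\Delta/\theta\}$. This is optimal up to a constant factor for rational $\theta\le1/2$ and $\epsilon\le1/16$, for $h\ge8$, and for all attainable $m,\Delta,M$. When the last term dominates, it improves the longest transaction bound by a factor of order $1/\epsilon$. We obtain a similar improvement of the VC-dimension bound. An iterative algorithm achieves the displayed sample size without being told $M$.

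# Chapter 1. Introduction

Transaction databases are often too large to scan repeatedly, and mining a random sample is the usual remedy. The cost of this remedy is set by the sample size, so we would like to know which properties of the database determine that size.

## 1.1 Frequent Itemset Mining

In the basket model [1], a transaction is a set of items. The support of an itemset is the fraction of transactions containing it. The itemset is *frequent* if its support is at least $\theta$. Subsets of frequent itemsets are frequent, so the *maximal* frequent itemsets describe the whole answer. The minimal infrequent itemsets form the *negative border*. Boros et al. [3] bound the number of maximal frequent itemsets in terms of the size of this border and the number of rows. In the other direction, the border can be exponentially larger.

## 1.2 Sampling for Frequent Itemset Mining

Toivonen [16] mined a sample at a lowered threshold and used the negative border to detect missed itemsets. Ravi Kiran [12] used the size of the border to bound the sample for top-$K$ mining. Riondato and Vandin [15] excluded false positives through the VC dimension of the border. Their margin is proportional to the square root of that dimension, so the dimension is multiplied by $1/\epsilon^2$ in the sample size.

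Later methods compute error bounds from the sample itself, using Rademacher averages [14, 10]. They do not express the sample size in terms of the number of maximal frequent itemsets. Neither do the lower bounds of Liberty et al. [9], which concern the space used by sketches.

## 1.3 Theoretical Bounds

We use the following notion of approximation.

**$\epsilon$-close solution [5].** A family of itemsets is $\epsilon$-close if it contains every frequent itemset and no itemset of support below $(1-\epsilon)\theta$.

As in [2], an itemset of support below $(1-\epsilon)\theta$ is an *unacceptable false positive* (UFP). One with support in $[(1-\epsilon)\theta,\theta)$ is an *acceptable false positive* (AFP). We use these names whether or not the itemset is reported. The definition in [2] also asks for frequency estimates, although the proof there addresses only the identities of the itemsets. We treat frequencies separately in Section 5.3.

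The best a priori bounds known to us are the longest transaction (LT) bound of Chakaravarthy, Pandit and Sabharwal [5] and the bound of Riondato and Upfal [13]. They are, respectively,

$$O\!\left(\frac{\Delta+\ln(h/\theta)}{\epsilon^2\theta}\right)\qquad\text{and}\qquad O\!\left(\frac{d\ln(2/\theta)+\ln h}{\epsilon^2\theta}\right),$$

where $d$ is the VC dimension of the database. The second also guarantees frequency estimates. The MFI bound [2, Theorem 3.3] asserts that

$$\frac{12}{\epsilon^2\theta}\,(\log m+\log M+\log 2h) \tag{1.1}$$

transactions suffice. The constant is later lowered to 10 in the same report.

## 1.4 Contributions

With $k$ and $\mu$ as in the abstract, put

$$B=k\ln\frac{e\Delta}{k},\qquad \Psi=\ln(\mu Mh)+B+\epsilon\Delta. \tag{1.2}$$

Our upper bounds hold for $\epsilon\le1/2$ and $h\ge2$. Our lower bounds hold for rational $\theta\le1/2$ and $\epsilon\le1/16$, and for $h\ge8$.

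**The MFI bound is false.** Databases with exactly one maximal frequent itemset can require $\Omega(m/(\epsilon\theta))$ samples, whatever the algorithm (Corollary 4.2).

**The optimal replacement.** A sample of size $O(\Psi/(\epsilon^2\theta))$ suffices (Theorem 3.3). For every attainable $m,\Delta,M$, every algorithm needs $\Omega(\Psi/(\epsilon^2\theta))$ samples in the worst case (Theorem 4.5). If $\epsilon\to0$ and $B+\epsilon\Delta=o(\ln(\mu Mh))$, the form (1.1) is valid for identifying the itemsets, with the smaller constant $8+o(1)$ and with $\mu$ in place of $m$ (Corollary 3.4).

**Improvement over the known bounds.** For attainable $M$, the new bound is at most a constant times the LT bound. Its term $\epsilon\Delta$ can also be replaced by $\epsilon d\ln(1/(\epsilon\theta))$ (Theorem 3.5). For example, take $\theta=1/2$, constant $h$, and $m,M$ polynomial in $\Delta$. The bounds of [5, 13] have orders $\Delta/\epsilon^2$ and $d/\epsilon^2$, whereas ours has order

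$$\frac{\ln(e\Delta)}{\epsilon^2}+\frac{\min\{\Delta,\ d\ln(1/\epsilon)\}}{\epsilon}.$$

Here $d$ can be of order $\Delta$ even when $M=1$. The lower bound also shows where the gain ends: if $\min\{M,1/\theta\}\ge\Delta$, then $B=\Delta$ and the term $\Delta/(\epsilon^2\theta)$ is unavoidable.

**No advance knowledge is needed.** An iterative algorithm given only $\theta,\epsilon,h$ achieves the sample size $O(\Psi/(\epsilon^2\theta))$ (Theorem 5.1).

**Frequencies cost more.** If every reported itemset needs a frequency estimate and $\epsilon\le1/128$, the optimal size becomes $\Theta((\ln(\mu Mh)+\Delta)/(\epsilon^2\theta))$ (Theorem 5.2).

The upper bound rests on a structural fact. Every border itemset of size $s$ is within $1/s$, in support, of a one-item extension of a maximal frequent itemset that contains it. Long border itemsets are numerous, but their fluctuations are correspondingly close to those of a small family.

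We take the use of maximal itemsets and their extensions from [2], and the counting of itemsets by total support from [5]. Splitting an event into a coarse part and a part of small probability is the standard chaining idea, used for example in [8].

## 1.5 Organization

Chapter 2 fixes notation. Chapter 3 proves the upper bounds and Chapter 4 the lower bounds. Chapter 5 treats iterative sampling and frequency estimates. Chapter 6 concludes.

# Chapter 2. Problem Formulation

A database $T$ is a finite multiset of subsets of $m$ items. Each has size at most $\Delta$, where $1\le\Delta\le m$. Throughout, $0<\theta\le1$, $0<\epsilon\le1/2$ and $h\ge2$. A sample $S$ consists of $n$ transactions drawn uniformly with replacement.

For a set $G$ of transactions, let $P(G)$ be its fraction of the database. Let $D(G)$ be its fraction of the sample minus $P(G)$. For an itemset $X$, let $T(X)$ be the set of transactions containing $X$, and write

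$$f_X=P(T(X)),\qquad D_X=D(T(X)),\qquad f^S_X=f_X+D_X.$$

The families of itemsets with support at least $p$ in the database and in the sample are $F_{\ge p}$ and $F^S_{\ge p}$. The maximal members of $F_{\ge\theta}$ form $M_{\ge\theta}$. We count the empty itemset as frequent, so $M_{\ge\theta}$ is nonempty.

From now on, $M$ is any integer upper bound on $|M_{\ge\theta}|$. We call $M$ *attainable* if some database with the given $m$ and $\Delta$ has at least $M$ maximal frequent itemsets. Larger values impose no restriction on the database. Since $\sum_X f_X\le2^\Delta$, an attainable $M$ is at most $2^\Delta/\theta$.

The *optimal sample size* is the least $n$ for which some algorithm, knowing all the parameters, returns an $\epsilon$-close solution with probability at least $1-1/h$ on every database obeying the bounds $m,\Delta,M$.

We use Bernstein's inequality [4, Theorem 2.10]. For fixed $G$ and $x>0$, with probability at least $1-2e^{-x}$,

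$$|D(G)|\le\sqrt{2P(G)x/n}+x/(3n). \tag{2.1}$$

We also use the Chernoff bounds: for $0<\delta<1$, each of the events $D(G)\ge\delta P(G)$ and $D(G)\le-\delta P(G)$ has probability at most $e^{-\delta^2nP(G)/3}$.

Finally, let $\phi(x)=x\ln(e\Delta/x)$ for $0<x\le\Delta$. This function increases, $\phi(x)/x$ decreases, and $\sum_{j\le x}\binom\Delta j\le e^{\phi(x)}$. Since $B=\phi(k)$ and $1\le k\le\Delta$,

$$\ln(e\Delta)\le B\le\Delta,\qquad \phi(s)\le\max\{1,s/k\}\,B\quad(1\le s\le\Delta). \tag{2.2}$$

# Chapter 3. A Corrected MFI Bound

The argument of [2] tries to reject the UFPs by rejecting single items and one-item extensions of maximal frequent itemsets. It has two gaps.

First, an infrequent itemset need not contain an infrequent member of this family. If the maximal itemsets are $\{1,2\}$ and $\{3,4\}$, then $\{1,3\}$ is an example. Second, an extension may have support just below $\theta$. It is then likely to be reported, and nothing follows about its supersets. Closing the first gap costs the term $B$, and closing the second costs the term $\epsilon\Delta$.

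## 3.1 The Algorithm and the Negative Border

We analyze the algorithm of [5], called RelaxedRandom in [2]. It draws $S$ and reports $F^S_{\ge(1-\epsilon/2)\theta}$.

Call an item *heavy* if its support is at least $\theta/4$, and *light* otherwise. Greedily partition the light items into groups, closing a group once its supports sum to at least $\theta/4$. Each group has total support below $\theta/2$. The supports of all items sum to at most $\Delta$, so there are at most $\mu$ heavy items and at most $\mu$ groups. Frequent itemsets and AFPs contain only heavy items.

Define two families.

- $\mathcal E$ consists of the sets $Y\cup\{z\}$ with $Y\in M_{\ge\theta}$ and $z\notin Y$ heavy. They are infrequent, and $|\mathcal E|\le\mu M$.
- $\mathcal N$ consists of the minimal infrequent itemsets that have positive support and contain only heavy items.

**CLAIM 3.1.1.** *Let $Z\in\mathcal N$ have size $s$. Then $1\le s\le\min\{M,\Delta\}$ and $f_Z\ge\theta-1/s$. There is a set $W_Z\in\mathcal E$ with $Z\subseteq W_Z$ and*

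$$P\big(T(Z)\setminus T(W_Z)\big)\le1/s.$$

*At most $\mu M\binom{\Delta}{s-1}$ members of $\mathcal N$ have size $s$.*

*Proof.* The set $Z$ is nonempty and occurs in a transaction, so $1\le s\le\Delta$. For each $z\in Z$, choose $Y_z\in M_{\ge\theta}$ containing $Z\setminus\{z\}$. Since $Z$ is infrequent, $z\notin Y_z$. The sets $Y_z$ are therefore distinct, and $s\le M$.

The set $T(Z\setminus\{z\})\setminus T(Z)$ consists of the transactions whose only missing item from $Z$ is $z$. These $s$ sets are disjoint. Hence some $z$ satisfies $f_{Z\setminus\{z\}}-f_Z\le1/s$, which gives $f_Z\ge\theta-1/s$. For this $z$, put $W_Z=Y_z\cup\{z\}$. Then

$$T(Z)\setminus T(W_Z)\subseteq T(Z\setminus\{z\})\setminus T(Y_z).$$

The right side has measure $f_{Z\setminus\{z\}}-f_{Y_z}$. This is at most $1/s$ because $f_{Y_z}\ge\theta>f_Z$.

Finally, $Z$ is determined by $Y_z$, the item $z$, and an $(s-1)$-subset of $Y_z$, and $|Y_z|\le\Delta$. ∎

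Let $N_{\rm AFP}$ be the number of AFPs in the database.

**CLAIM 3.1.2.** $N_{\rm AFP}\le\mu M4^\Delta$.

*Proof.* Every AFP contains some $Z\in\mathcal N$, and $|\mathcal N|\le\mu M2^\Delta$. A transaction containing $Z$ contains at most $2^{\Delta-1}$ supersets of $Z$. Thus $\sum_{X\supseteq Z}f_X\le2^{\Delta-1}\theta$. Each AFP has support at least $\theta/2$, so at most $2^\Delta$ of them contain $Z$. ∎

## 3.2 The Events to Be Controlled

Fix $\eta,\beta\in(0,1]$ and define

$$A=\ln(10\mu M\Delta h),\qquad \Lambda=\ln(1+3N_{\rm AFP}),\qquad L=A+\Lambda,$$

$$R_0=(1+\eta)\sqrt{A+B/\eta^2},\qquad K=\sqrt{B+\epsilon L},\qquad R=R_0+3K.$$

Through Section 3.4 we assume

$$n\ge\frac{2R^2}{\beta^2\epsilon^2\theta}. \tag{3.1}$$

Put $\sigma=\sqrt{2\theta/n}$ and $\alpha=\beta\epsilon\theta$. Then (3.1) says that $\sigma R\le\alpha$.

Call $Z\in\mathcal N$ *long* if $|Z|>1/(\epsilon\theta)$. Otherwise call it *short* if $|Z|\le1/(\eta^2\theta)$, and *medium* if not. By Claim 3.1.1, every long $Z$ is an AFP.

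Let $\mathcal G$ consist of the AFPs and their extensions by one heavy item. For each $X\in\mathcal G$, fix $Z_X\in\mathcal N$ with $Z_X\subseteq X$.

We apply (2.1) to three lists of transaction sets.

1. With $x=A$: the sets $T(Y)$ for $Y\in M_{\ge\theta}$, the sets $T(W)$ for $W\in\mathcal E$, and, for each group of light items, the set of transactions meeting that group.
2. With $x=A+\phi(|Z|)$: the sets $T(Z)$ for short $Z$, and $T(Z)\setminus T(W_Z)$ for medium $Z$.
3. With $x=L$: the sets $T(Z)\setminus T(W_Z)$ for long $Z$, and $T(Z_X)\setminus T(X)$ for $X\in\mathcal G$.

List 1 has at most $3\mu M$ entries. List 2 has at most $\mu Me^{\phi(s)}$ entries for each size $s\le\Delta$. List 3 has at most $(\mu+2)N_{\rm AFP}\le\mu e^\Lambda$ entries. The total failure probability is therefore at most

$$2e^{-A}(3\mu M+\Delta\mu M+\mu)\le1/h.$$

Call the sample *good* if (2.1) holds for all these entries.

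A set $Z\in\mathcal N$ that is not long has $|Z|\le\min\{M,\Delta,1/(\epsilon\theta)\}\le k/\epsilon$. By (2.2), $\phi(|Z|)\le B/\epsilon$. Hence every $x$ in the lists satisfies $\epsilon x\le K^2$. Since $\sigma\le\epsilon\theta/(3K)$, we get

$$\frac xn=\frac{\sigma^2x}{2\theta}\le\frac{\sigma K}{6}. \tag{3.2}$$

For a good sample, every listed set $G$ thus satisfies

$$|D(G)|\le\sigma\sqrt{P(G)x/\theta}+\sigma K/18. \tag{3.3}$$

## 3.3 Accepting the Frequent Itemsets

A frequent itemset $X$ lies in some $Y\in M_{\ge\theta}$. Since $f_Y\ge\theta$, inequality (3.3) gives

$$|D_Y|\le(f_Y/\theta)\,\sigma(\sqrt A+K/18)<(f_Y/\theta)\alpha.$$

Hence $f^S_X\ge f^S_Y>f_Y(1-\alpha/\theta)\ge\theta-\alpha$. This proves the following lemma.

**LEMMA 3.1.** *Under (3.1), a good sample has $f^S_X>\theta-\alpha$ for every frequent $X$.*

## 3.4 Rejecting the Unacceptable False Positives

We first control the border and then the itemsets above it.

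**CLAIM 3.4.1.** *Under (3.1), a good sample has $|D_Z|\le\sigma(R_0+10K/9)$ for every $Z\in\mathcal N$.*

*Proof.* Let $s=|Z|$. If $Z$ is short, then $s\le k/\eta^2$, so $\phi(s)\le B/\eta^2$. Since $f_Z<\theta$, inequality (3.3) gives $|D_Z|\le\sigma(\sqrt{A+B/\eta^2}+K/18)$.

Otherwise write $D_Z=D_{W_Z}+D(G)$, where $G=T(Z)\setminus T(W_Z)$ and $P(G)\le1/s$. List 1 gives $|D_{W_Z}|\le\sigma(\sqrt A+K/18)$.

If $Z$ is medium, then $1/\theta<s\le\min\{M,\Delta\}$. Thus $k=1/\theta$ and $\phi(s)\le s\theta B$. It follows that

$$\frac{P(G)(A+\phi(s))}{\theta}\le\frac{A}{s\theta}+B\le\eta^2(A+B/\eta^2).$$

By (3.3), $|D_Z|\le\sigma(R_0+K/9)$.

If $Z$ is long, then $P(G)<\epsilon\theta$. List 3 gives $|D(G)|\le\sigma(\sqrt{\epsilon L}+K/18)$, so $|D_Z|\le\sigma(\sqrt A+10K/9)$. ∎

**LEMMA 3.2.** *Under (3.1), a good sample has $|D_X|<\alpha$ for every AFP $X$, and $f^S_X<(1-\epsilon)\theta+\alpha$ for every UFP $X$.*

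*Proof.* Let $X\in\mathcal G$ and $g=\max\{0,(1-\epsilon)\theta-f_X\}$. The set $G=T(Z_X)\setminus T(X)$ has measure at most $\theta-f_X\le\epsilon\theta+g$. Use (3.3), the inequality $\sqrt{2gL/n}\le g+L/(2n)$, and (3.2). They give

$$|D(G)|\le\sigma\sqrt{\epsilon L}+\sqrt{2gL/n}+\frac{\sigma K}{18}\le g+\frac{41}{36}\sigma K.$$

Since $D_X=D_{Z_X}-D(G)$, Claim 3.4.1 yields

$$|D_X|\le g+\sigma(R_0+9K/4)<g+\alpha.$$

This proves the lemma for every AFP, where $g=0$, and for every UFP in $\mathcal G$.

Now let $X$ be any UFP. If $f_X=0$, then $f_X^S=0$. If $X$ contains a light item, the entry for that item's group gives $f^S_X<\theta/2+\alpha\le(1-\epsilon)\theta+\alpha$.

In the remaining case, take a minimal UFP $X'\subseteq X$. If all its proper subsets are frequent, then $X'\in\mathcal N$ and Claim 3.4.1 applies. Otherwise removing some item from $X'$ leaves an AFP, so $X'\in\mathcal G$. In both cases $f^S_X\le f^S_{X'}<(1-\epsilon)\theta+\alpha$. ∎

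Lemmas 3.1 and 3.2 together give the corrected bound.

**THEOREM 3.3.** *Let $\epsilon\le1/2$, $h\ge2$ and $|M_{\ge\theta}|\le M$. RelaxedRandom returns an $\epsilon$-close solution with probability at least $1-1/h$ if $n\ge8R^2/(\epsilon^2\theta)$ for some $\eta\in(0,1]$. In particular, it does so if*

$$n\ge\frac{200}{\epsilon^2\theta}\left(\ln(10\mu M\Delta h)+k\ln\frac{e\Delta}{k}+\epsilon\min\{2\Delta,\ \ln(1+3N_{\rm AFP})\}\right).$$

*The right side is $O(\Psi/(\epsilon^2\theta))$.*

*Proof.* Take $\beta=1/2$. For a good sample, the threshold $(1-\epsilon/2)\theta$ separates the frequent itemsets from the UFPs.

Claim 3.1.2 gives $\Lambda\le A+2\Delta$. Since $\epsilon\le1/2$, it follows that $\epsilon L\le A+\epsilon\min\{2\Delta,\Lambda\}$. For $\eta=1$ we therefore have

$$R\le5\sqrt{A+B+\epsilon\min\{2\Delta,\Lambda\}}.$$

Finally, $A=O(\ln(\mu Mh)+B)$ by (2.2). ∎

For constant $\theta$ we have $B=O(\ln(e\Delta))$. In that case the order of magnitude in (1.1) does suffice to identify the itemsets, provided there are at most $(mMh)^{O(1/\epsilon)}$ AFPs.

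## 3.5 Balancing the Terms

The parameter $\eta$ trades the leading constant against the coefficient of $B$. Write $H=\ln(\mu Mh)$, and suppose that $\epsilon\to0$ and $B+\epsilon\Delta=o(H)$. Then $A=(1+o(1))H$ and $K^2\le B+2\epsilon A+2\epsilon\Delta=o(H)$. The choice $\eta=(B/H)^{1/4}$ gives $R^2=(1+o(1))H$.

**COROLLARY 3.4.** *If $\epsilon\to0$ and $B+\epsilon\Delta=o(\ln(\mu Mh))$, then a sample of size $(8+o(1))\ln(\mu Mh)/(\epsilon^2\theta)$ suffices in Theorem 3.3.*

## 3.6 Using the VC Dimension

Let $d\ge1$ bound the VC dimension of the family of all sets $T(X)$. We use the relative approximation theorem [8], [7, Theorem 2.11]. For a family of VC dimension at most $d'$ and for $p\le1/2$, a sample of size at least $c(d'\ln(1/p)+\ln(1/\delta))/p$ satisfies

$$|D(G)|\le\tfrac18\max\{P(G),p\}\quad\text{for all members }G \tag{3.4}$$

with probability at least $1-\delta$. Here $c$ is an absolute constant.

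**THEOREM 3.5.** *There is an absolute constant $C$ such that, under the assumptions of Theorem 3.3, its conclusion also holds for*

$$n\ge C\left(\frac{\ln(\mu Mh)+B}{\epsilon^2\theta}+\frac{d}{\epsilon\theta}\ln\frac1{\epsilon\theta}\right).$$

*Proof.* In Section 3.2, drop list 3, replace $\Lambda$ by $0$, and take $\eta=1$ and $\beta=1/8$. For large $C$, condition (3.1) holds. Inequality (3.3) then holds for lists 1 and 2, except with probability $4/(5h)$.

The arguments that use only these two lists are unchanged. Thus all frequent itemsets are reported, and no itemset with a light item is reported. Also $|D_W|\le\epsilon\theta/8$ for $W\in\mathcal E$, and $|D_Z|\le\epsilon\theta/8$ for short and medium $Z$.

By Sauer's lemma, the differences $T(X)\setminus T(X')$ have VC dimension $O(d)$. For large $C$, they satisfy (3.4) with $p=\epsilon\theta$, except with probability $1/(5h)$. Apply this to $T(Z)\setminus T(W_Z)$ for long $Z$. We obtain $|D_Z|\le\epsilon\theta/4$ for every $Z\in\mathcal N$.

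Let $X$ be a UFP with positive support and only heavy items. Choose $Z\in\mathcal N$ inside it, and put $g=(1-\epsilon)\theta-f_X>0$. Applying (3.4) to $T(Z)\setminus T(X)$ gives

$$f^S_X\le(1-\epsilon)\theta-g+\frac{\epsilon\theta}{4}+\frac{\epsilon\theta+g}{8}<(1-\epsilon/2)\theta.\qquad∎$$

# Chapter 4. Limitation of All Sampling Algorithms

We now show that every term of $\Psi$ is necessary. In this chapter $\theta\le1/2$ and $\epsilon\le1/16$ are rational, and $h\ge8$.

We describe databases by distributions with rational probabilities, which are realized by repeating rows. Any unassigned probability goes to the empty transaction. An algorithm *succeeds* on a database if it returns an $\epsilon$-close solution with probability at least $1-1/h$. For an algorithm using $n$ samples, write $\nu=\epsilon^2\theta n$.

## 4.1 Testing Many Databases

The first claim is a standard form of Fano's method; see [17, Chapter 2]. We write $\mathrm{KL}$ for relative entropy.

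**CLAIM 4.1.1.** *Let $(P_v)_{v\in V}$ be finitely many databases, and suppose $\mathrm{KL}(P_v\|Q)\le\kappa$ for one distribution $Q$ and all $v$. Suppose no family is $\epsilon$-close for more than $\rho|V|$ of them. An algorithm that succeeds on all of them has $\frac78\ln(1/\rho)\le n\kappa+\ln2$.*

*Proof.* Draw $v$ uniformly, and run the algorithm on a sample from either $P_v$ or $Q$. The relative entropy between the two joint laws of $v$ and the output is at most $n\kappa$. The event that the output is $\epsilon$-close for $P_v$ has probability $p\ge7/8$ under the first law and $q\le\rho$ under the second. By data processing,

$$n\kappa\ge p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}\ge\frac78\ln\frac1\rho-\ln2.\qquad∎$$

Two of our constructions use a set $U$ of $\ell b$ items, split into blocks $U_1,\dots,U_\ell$ of size $b\ge2$. A vector $v\in[b]^\ell$ selects one item from each block, and these items form the itemset $X_v$. Both constructions will satisfy

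$$f_{X_u}=\theta\left(1-\frac{8\epsilon\,\mathrm{dist}(u,v)}{\ell}\right)\quad\text{under }P_v, \tag{4.1}$$

where $\mathrm{dist}$ is Hamming distance.

**CLAIM 4.1.2.** *If (4.1) holds and $\mathrm{KL}(P_v\|Q)\le\kappa$ for all $v$, then an algorithm that succeeds on every $P_v$ has $\frac7{32}\ell\ln b\le n\kappa+\ln2$.*

*Proof.* A family that is $\epsilon$-close for both $P_u$ and $P_v$ contains $X_u$. So $X_u$ is not a UFP under $P_v$, and $\mathrm{dist}(u,v)\le\ell/8$. For fixed $v$, the number of such $u$ is at most

$$\sum_{j\le\ell/8}\binom\ell j\,b^{\ell/8}\le(8eb)^{\ell/8}\le b^{3\ell/4},$$

because $8e\le b^5$. Apply Claim 4.1.1 with $\rho=b^{-\ell/4}$. ∎

## 4.2 One Maximal Frequent Itemset

This construction adapts the rare-example argument used for lower bounds in PAC learning [6].

Take $b=2$. Under $P_v$, the transaction $U$ has probability $(1-8\epsilon)\theta$. For each of the $\ell$ items $i\in U\setminus X_v$, the transaction $U\setminus\{i\}$ has probability $8\epsilon\theta/\ell$.

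A nonempty subset of $U$ with $j$ items outside $X_v$ has support $\theta(1-8\epsilon j/\ell)$. Hence (4.1) holds, and $X_v$ is the only maximal frequent itemset. The $\ell$ transactions $U\setminus\{i\}$ are shattered, so the VC dimension is at least $\ell$.

Let $Q$ give $U$ the same probability, and give $U\setminus\{i\}$ probability $4\epsilon\theta/\ell$ for every $i\in U$. Then $\mathrm{KL}(P_v\|Q)=8\epsilon\theta\ln2$. Claim 4.1.2 yields the following.

**LEMMA 4.1.** *An algorithm that succeeds on all databases with $2\ell$ items and exactly one maximal frequent itemset has*

$$n\ge\frac{7\ell/32-1}{8\epsilon\theta}.$$

This is linear in $m=2\ell$, whereas (1.1) is logarithmic in $m$.

**COROLLARY 4.2.** *Fix $\theta,\epsilon,h$ in the range of this chapter. For all sufficiently large even $m$, no algorithm achieves the MFI bound on all databases with $M=1$. This remains true if 12 is replaced by any other constant.*

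For example, let $\theta=1/2$, $\epsilon=1/16$, $h=8$ and $m=10^6$. More than 437,000 samples are necessary. Formula (1.1) gives fewer than 148,000, with either natural or binary logarithms.

## 4.3 A Large Negative Border

Under $P_v$, generate a transaction as follows with probability $2\theta$. Choose a block $U_j$ uniformly and include all of $U\setminus U_j$. Then include each item of $U_j$ independently, with probability $1/2$ if it lies in $X_v$ and $(1-8\epsilon)/2$ otherwise. Averaging over $j$ gives (4.1). We call these the *plain* databases.

If $\ell\ge2$ and $(\ell+2)\theta\le1$, we may also add each transaction $U\setminus U_j$ with probability $\theta$. We call these the *padded* databases. The added transactions contain no $X_u$, so (4.1) still holds.

**CLAIM 4.3.1.** *A padded database has at most $\ell+1$ maximal frequent itemsets. A plain database with $\ell=1$ has exactly one.*

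*Proof.* In a padded database, a subset of $U$ that misses $U_j$ lies in the frequent itemset $U\setminus U_j$. A subset that meets every block either equals $X_v$ or contains some $X_u$ with $u\ne v$. In the latter case it is infrequent by (4.1). For a plain database with $\ell=1$, the only frequent itemsets are $\emptyset$ and $X_v$. ∎

In either version, define $Q$ by the same procedure with every inclusion probability in the chosen block equal to $(1-8\epsilon)/2$. Given the block, the two procedures differ in one Bernoulli variable. Convexity of relative entropy gives

$$\mathrm{KL}(P_v\|Q)\le2\theta\cdot\tfrac12\ln\frac1{1-64\epsilon^2}\le128\epsilon^2\theta.$$

By Claim 4.1.2, success on these databases requires

$$\tfrac7{32}\,\ell\ln b\le128\nu+\ln2. \tag{4.2}$$

**LEMMA 4.3.** *If an algorithm succeeds on all databases obeying the bounds $m,\Delta,M$, then $B=O(\nu+1)$ and $\ln\min\{M,2^\Delta\}=O(\nu+1)$.*

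*Proof.* Both statements are trivial for $\Delta=1$, so let $\Delta\ge2$.

If $k<4$, use the plain databases with $\ell=1$ and $b=\Delta$. If $k\ge4$, use the padded databases with $\ell=\lfloor k/2\rfloor$ and $b=\lfloor\Delta/\ell\rfloor$. The latter choice is allowed because $\ell+2\le k\le\min\{M,1/\theta\}$. In both cases $\ell b\le\Delta$, $\ell\ge k/4$ and $b\ge\max\{2,\Delta/k\}$. Thus

$$B\le4\ell(1+\ln b)\le12\ell\ln b,$$

and (4.2) gives the first statement.

For the second, let $\ell=\lfloor\frac12\log_2\min\{M,2^\Delta\}\rfloor$. There is nothing to prove if $\ell=0$. Otherwise use the plain databases with $b=2$. They use $2\ell\le\Delta$ items, which form only $4^\ell\le M$ itemsets. Apply (4.2). ∎

## 4.4 The Logarithmic Terms

**LEMMA 4.4.** *Let $M$ be attainable. If an algorithm succeeds on all databases obeying the bounds $m,\Delta,M$, then $\nu\ge(\ln h)/24$. Moreover, both $\ln\min\{m,1/\theta\}$ and $\ln\min\{M,1/\theta\}$ are $O(\nu+1)$.*

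*Proof.* Consider two databases in which only one item occurs, with support $(1-2\epsilon)\theta$ or $\theta$. Each has one maximal frequent itemset. The relative entropy of the first with respect to the second is at most the $\chi^2$ divergence, which is $4\epsilon^2\theta/(1-\theta)\le8\epsilon^2\theta$.

The Bretagnolle–Huber inequality [17, Chapter 2] says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is taken between the laws of the samples. Hence $2/h\ge\frac12e^{-8\nu}$. As $h\ge8$, this gives $\nu\ge\frac18\ln(h/4)\ge\frac1{24}\ln h$.

Next let $C_1,\dots,C_q$ be itemsets of size at most $\Delta$, none containing another, with $2\le q\le1/(2\theta)$. Let $Q$ give each transaction $C_u$ probability $(1-2\epsilon)\theta$. Obtain $P_v$ by raising the probability of $C_v$ to $\theta$. Since $Q(\emptyset)\ge1/2$, the $\chi^2$ bound gives

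$$\mathrm{KL}(P_v\|Q)\le\frac{(2\epsilon\theta)^2}{(1-2\epsilon)\theta}+2(2\epsilon\theta)^2\le9\epsilon^2\theta.$$

Under $P_v$, the itemset $C_v$ is frequent and every other $C_u$ is a UFP. Claim 4.1.1 with $\rho=1/q$ gives $\ln q=O(\nu+1)$, provided these databases obey the bound $M$. We use this twice. Each time, the required conclusion is trivial if $q=1$.

First take $q=\lfloor\min\{m,1/(2\theta)\}\rfloor$ distinct singletons. Then $C_v$ is the only maximal frequent itemset.

Second take $q=\lfloor\min\{\sqrt M,1/(2\theta)\}\rfloor$. Suitable sets $C_u$ exist because $M$ is attainable and maximal itemsets do not contain one another. Every frequent itemset lies in $C_v$ or in the intersection of two other sets $C_u$. These intersections are themselves frequent. So there are at most $q^2\le M$ maximal frequent itemsets. ∎

The three lemmas now match the upper bound.

**THEOREM 4.5.** *Let $\theta\le1/2$ and $\epsilon\le1/16$ be rational, let $h\ge8$ and $1\le\Delta\le m$, and let $M$ be attainable. The optimal sample size is*

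$$\Theta\!\left(\frac{\ln(\mu Mh)+k\ln(e\Delta/k)}{\epsilon^2\theta}+\frac{\Delta}{\epsilon\theta}\right),$$

*with absolute implied constants.*

*Proof.* Theorem 3.3 gives the upper bound. For the lower bound we show that $\Psi=O(\nu)$.

Lemma 4.4 gives $\ln h=O(\nu)$, and hence $\nu+1=O(\nu)$. Lemma 4.1 with $\ell=\lfloor\Delta/2\rfloor$ gives $\epsilon\Delta=O(\nu)$; this is trivial if $\Delta=1$. Lemma 4.3 gives $B=O(\nu)$. Finally,

$$\ln\mu\le\ln\min\{m,1/\theta\}+\ln(5\Delta),$$

$$\ln M\le\ln\min\{M,2^\Delta\}+\ln\min\{M,1/\theta\},$$

where the second inequality uses $M\le2^\Delta/\theta$. Every term on the right is $O(\nu)$, by (2.2) and Lemmas 4.3 and 4.4. ∎

# Chapter 5. Iterative Sampling and Frequencies

As [2] points out, the number of maximal frequent itemsets is hard to obtain in advance. Its iterative algorithm avoids this number, but is supported only by experiments. Here we give a stopping rule that provably reaches the sample size $O(\Psi/(\epsilon^2\theta))$. The rule combines two known devices, geometric growth of the sample [11] and validation on held-out data [18].

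## 5.1 Algorithm

Each round mines one sample and checks the result against a second.

> **Input:** $\theta,\epsilon,h$.
>
> Set $n_0=\lceil48\ln(4h)/(\epsilon^2\theta)\rceil$. For $j=0,1,2,\dots$:
>
> 1. Draw fresh independent samples $S$ and $S'$, each of size $n_j=2^jn_0$.
> 2. Let $F=F^S_{\ge(1-\epsilon/2)\theta}$.
> 3. If $F^{S'}_{\ge(1-\epsilon/4)\theta}\subseteq F\subseteq F^{S'}_{\ge(1-3\epsilon/4)\theta}$, output $F$ and stop.

## 5.2 The Stopping Condition

**THEOREM 5.1.** *Let $\epsilon\le1/2$ and $h\ge2$. With probability at least $1-1/h$, the algorithm outputs an $\epsilon$-close solution after $O(\Psi/(\epsilon^2\theta))$ samples in total. Here $\Psi$ is evaluated at the true value $M=|M_{\ge\theta}|$.*

*Proof.* Condition on $S$ in round $j$, and suppose $F$ is not $\epsilon$-close. Fix one itemset $X$ that witnesses this. If $X$ is a missing frequent itemset, stopping requires $f^{S'}_X<(1-\epsilon/4)\theta$. If $X$ is a reported UFP, stopping requires $f^{S'}_X\ge(1-3\epsilon/4)\theta$. In the second case, raising $f_X$ to $(1-\epsilon)\theta$ only increases the probability.

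By the Chernoff bounds, either event has probability at most $e^{-\epsilon^2\theta n_j/48}\le(4h)^{-2^j}$. Summing over $j$, the probability of ever stopping with a wrong answer is at most $1/(2h)$.

Let $n^*$ be the right side of (3.1) with $\eta=1$, $\beta=1/8$ and $4h$ in place of $h$. Then $n_0\le n^*=O(\Psi/(\epsilon^2\theta))$. In the first round with $n_j\ge n^*$, both samples are good except with probability $1/(2h)$. Lemmas 3.1 and 3.2 then give three facts.

- Each frequent itemset has support above $(1-\epsilon/8)\theta$ in both samples.
- Each UFP has support below $(1-7\epsilon/8)\theta$ in both samples.
- The two sample supports of each AFP differ by less than $\epsilon\theta/4$.

No itemset can therefore violate either inclusion in step 3, and the algorithm stops. It has used at most $4n_j\le8n^*$ transactions. ∎

Theorem 4.5 also applies to iterative algorithms that stop correctly within $n$ samples with probability at least $1-1/h$, since such an algorithm can be cut off after $n$ samples. In the range of that theorem, the stopping rule is thus worst-case optimal up to a constant factor, simultaneously for all attainable $M$.

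## 5.3 Reporting Frequencies

Suppose that each reported itemset $X$ must also carry an estimate in $[(1-\epsilon)f_X,(1+\epsilon)f_X]$. The saving on $\Delta$ is then lost, even for $M=1$.

**THEOREM 5.2.** *Under the assumptions of Theorem 4.5, and for $\epsilon\le1/128$, the optimal sample size for an $\epsilon$-close solution with frequency estimates is*

$$\Theta\!\left(\frac{\ln(\mu Mh)+\Delta}{\epsilon^2\theta}\right).$$

*Proof.* For the upper bound, run RelaxedRandom with $2h$ in place of $h$ and report the sample supports. Since $B\le\Delta$, the stated size suffices for Theorem 3.3. By Lemma 3.2, each AFP has error below $\epsilon\theta/2\le\epsilon f_X$. There are at most $M2^\Delta$ frequent itemsets, so the Chernoff bounds make all their estimates valid except with probability $1/(2h)$.

For the lower bound, Theorem 4.5 supplies the logarithmic term and settles $\Delta=1$. For $\Delta\ge2$, take a plain database of Section 4.3 with $b=2$, $\ell=\lfloor\Delta/2\rfloor$ and tolerance $8\epsilon$. Independently replace each sampled transaction by $U$ with probability $\theta$. This simulates a database with supports

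$$f'_X=\theta+(1-\theta)f_X\qquad(X\subseteq U).$$

Its only maximal frequent itemset is $U$, so a successful algorithm estimates every $f'_X$. Put $\tau=\theta(2-\theta)$. If $f_X\ge\theta$, the estimate is at least $(1-\epsilon)\tau$. If $f_X<(1-8\epsilon)\theta$, the estimate is below

$$(1+\epsilon)(\tau-4\epsilon\theta)\le(1-\epsilon)\tau.$$

Thresholding the estimates therefore gives an $8\epsilon$-close solution for the plain database. Inequality (4.2), with $8\epsilon$ in place of $\epsilon$, gives $\Delta=O(\nu+1)$. This is $O(\nu)$ by Lemma 4.4. ∎

# Chapter 6. Conclusions

The MFI bound omits two necessary terms. The term $k\ln(e\Delta/k)/(\epsilon^2\theta)$ accounts for the negative border, and the term $\Delta/(\epsilon\theta)$ accounts for itemsets just below the threshold. With both included, the bound is optimal up to a constant factor in the range of Theorem 4.5, and it can be reached without advance knowledge of the database. When $k$ and $\ln(\mu Mh)$ are small relative to $\Delta$, identifying the frequent itemsets takes up to a factor of order $1/\epsilon$ fewer samples than estimating their supports.

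These results concern sample size, and we make no claim about running time. The constant 200 is not optimized, so the comparison with earlier bounds is asymptotic. The exact leading constant, and the optimal sample size as $\theta$ approaches 1, are not determined here.
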